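# Nonparametric Residual Correction for Q-Learning in Continuous Markov Decision Problems: Global Convergence with Near-Optimal Samples and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision problems with continuous states and actions, in which the optimal action-value function $Q^*$ must be learned from a stream of transitions and stored as a short expansion in a reproducing kernel Hilbert space (RKHS). The main theorem of Koppel, Tolstaya, Stump and Ribeiro states that their KQ-Learning method, given independent samples, almost surely approaches a stationary point of a regularized non-convex Bellman error. We replace its gradient step by a contractive correction, followed by a projection onto a finite dictionary. The resulting one-pass method converges to $Q^*$ itself, uniformly and with probability 1, whenever $Q^*$ is a uniform limit of RKHS functions and the stream visits every open set infinitely often. Neither Bellman completeness nor regularity of the transitions is required. If $Q^*$ lies in the RKHS and the samples cover a $d$-dimensional cube, the error after $t$ samples is $t^{-1/2}$ up to logarithms for the Gaussian kernel, with $O(\log^{2d}t)$ dictionary points. It is $O((\log t/t)^{\nu/(2\nu+d)})$ for Matérn kernels of smoothness $\nu\ne1$. Both sample complexities are optimal up to logarithms, jointly in the accuracy and the discount. In the Matérn case at fixed discount, the memory is also optimal up to logarithms among one-pass learners that use so few samples.

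## I. Introduction

Markov decision problems (MDPs) model sequential decisions under uncertainty. With finitely many states and actions, Q-learning finds $Q^*$ with probability 1 provided every state-action pair is tried infinitely often [2]. Continuous problems require function approximation, under which temporal-difference updates can diverge [3]. Our aim is a guarantee of the tabular kind for kernel expansions, at the least possible cost in samples and memory.

Koppel, Tolstaya, Stump and Ribeiro [1] apply a compressed stochastic quasi-gradient method to a regularized Bellman error over an RKHS. Their Theorem 1 assumes independent samples, together with unbiasedness and moment conditions on the updates. It concludes that the gradient of the objective tends to zero almost surely. As they note, a stationary point need not be $Q^*$, and the theorem gives no rate. Their bound on the dictionary requires constant step sizes, for which only convergence to a neighborhood is obtained. Stationary points of Bellman residuals have since been studied in finite dimensions in [4].

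Global guarantees have mostly come from two sources. The first is local averaging, which preserves the Bellman contraction [5] and approaches $Q^*$ as the resolution is refined [6]–[8]. Nearest-neighbor methods attain the minimax rate for Lipschitz problems, about $t^{-1/(d+2)}$ with $d$ the state dimension [9], [10]. The closest streaming results are those of Wang. They give almost sure uniform convergence with memory linear in $t$ [11], and a rate $\tilde O(t^{-1/2})$ [12]. In both, the limit is the fixed point of a smoothed Bellman operator rather than $Q^*$.

The second source is regularity of the model. Higher smoothness yields faster rates when the transition law is smooth or the function class is closed under the Bellman operator, a property called Bellman completeness [13]–[15]. Batch methods that avoid completeness use strong concentrability [16] or a realizable dual variable [17]. With a simulator, one can instead use anchor points that limit extrapolation [18]. Realizability alone can require a number of samples exponential in the feature dimension [19].

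We give a one-pass kernel method that needs structure only in $Q^*$ (Section III). It rests on the following observation. The Bellman residual of an estimate $\bar Q$ may be very rough, but the error $Q^*-\bar Q$ belongs to the RKHS when $Q^*$ does. A small RKHS function varies, on each cell of a fairly coarse partition, by only a fraction of the current accuracy. A piecewise constant correction therefore reduces the error by a large constant factor, which pays for projecting back into the RKHS.

We prove almost sure convergence to $Q^*$ under adaptive sampling (Theorem 1), a finite-sample bound for every continuous kernel (Theorem 2), and explicit rates and memory bounds (Theorem 3). Section V gives lower bounds (Theorem 4). These results concern the new update, and we make no new claim about the iteration of [1].

Several ingredients are borrowed. Aggregated residual corrections appear in [20], recentering at a reference function in [21], [22], norming sets in [23], and reservoir sampling in [24]. One of our two weighting rules adapts kernel herding [25] and Blackwell's approachability argument [26]. The sample lower bound adapts Zanette's device of hiding rewards in a cap [19]. The memory lower bound follows Shamir's hide-and-seek argument [27], with likelihood ratios truncated as in [28].

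## II. Markov Decision Processes

Let $\mathcal S\subset\mathbb R^{d_S}$ and $\mathcal A\subset\mathbb R^{d_A}$ be the state and action spaces, with $d_S\ge1$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $d=d_S+d_A$. A pair $x=(s,a)$ produces a reward and a successor $(r,s')$ from a Borel kernel $P(\cdot\mid x)$, so rewards may be random. The discount is $\gamma\in(0,1)$, and $\Gamma=1/(1-\gamma)$. Bellman's optimality equation is

$$Q^*=\mathcal BQ^*,\qquad (\mathcal BQ)(x)=\mathbb E\big[r+\gamma\max_{a'}Q(s',a')\mid x\big].\tag{1}$$

By contraction it has at most one continuous solution when $\mathcal X$ is compact. We write $V^*(s)=\max_aQ^*(s,a)$.

**Reproducing Kernel Hilbert Spaces.** Let $\mathcal H$ be the RKHS of a kernel $\kappa$ on $\mathcal X$. With $\kappa_x=\kappa(x,\cdot)$ we have $g(x)=\langle g,\kappa_x\rangle_{\mathcal H}$. For a finite dictionary $D\subset\mathcal X$, let $\mathcal H_D=\operatorname{span}\{\kappa_z:z\in D\}$, let $\Pi$ be the orthogonal projection onto $\mathcal H_D$, and let $\|g\|_D=\max_{z\in D}|g(z)|$. The number $|D|$ is the *model order*. Our analysis uses the norm

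$$N_\epsilon(g)=\max\{\|g\|_\infty,\ \epsilon\|g\|_{\mathcal H}\}.\tag{2}$$

Two families on $[0,1]^d$ serve as examples. The *Gaussian* kernel is $\exp(-\omega^2\|x-y\|^2/2)$. A *Sobolev* kernel of smoothness $\nu>0$ is one whose RKHS is the restriction of $W^{\nu+d/2,2}(\mathbb R^d)$, with an equivalent norm. The Matérn kernel with parameter $\nu$ is of this type [29].

**Stationarity and Optimality.** Up to a smoothing of the maximum, the objective in [1] is

$$J(Q)=\tfrac12\mathbb E_x\big[(\mathcal BQ-Q)^2(x)\big]+\tfrac\lambda2\|Q\|_{\mathcal H}^2,\qquad\lambda>0.\tag{3}$$

Where the residual vanishes, $\nabla J(Q)=\lambda Q$. A nonzero solution of (1) is therefore not a stationary point of (3).

We control $\|Q-Q^*\|_\infty$ directly. Since $\|\mathcal BQ-Q\|_\infty\le2\|Q-Q^*\|_\infty$, this drives the first term of (3) to its global minimum, zero. It also bounds the loss of the greedy policy at every state by $2\Gamma\|Q-Q^*\|_\infty$ [30].

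## III. Residual Correction Method

The method runs in stages $\ell=1,2,\dots$, starting from $Q_0=0$. Set

$$\epsilon_\ell=2^{-\ell},\qquad\beta=\frac{1+\gamma}2,\qquad\theta=\frac{1-\gamma}{160}.$$

Within a stage we omit the index $\ell$ and write $\bar Q=Q_{\ell-1}$.

**Kernel Dictionary.** Each stage uses a fixed dictionary $D$ of $M_\ell$ points and a Borel map $Z:\mathcal X\to D$. We require each cell $Z^{-1}(z)$ to have nonempty interior in $\mathcal X$, and

$$|g(x)-g(Z(x))|\le\theta N_\epsilon(g)\qquad\text{for all }g\in\mathcal H,\ x\in\mathcal X.\tag{4}$$

We also fix a finite set $\mathcal A_\ell\subset\mathcal A$ such that $\min_{a'\in\mathcal A_\ell}\|\kappa_{(s,a)}-\kappa_{(s,a')}\|_{\mathcal H}\le\theta\epsilon$ for all $(s,a)$. We write $V[Q](s)=\max_{a\in\mathcal A_\ell}Q(s,a)$.

For a continuous kernel on a compact set, $x\mapsto\kappa_x$ is uniformly continuous. Sufficiently fine nets and their Voronoi cells therefore meet these requirements. Proposition 2 shows that smooth kernels allow much coarser dictionaries.

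Given a confidence level $\alpha\in(0,1)$, define

$$L_\ell=\log\frac{10\ell^2(M_1+\dots+M_\ell)}\alpha,\qquad b_\ell=\Big\lceil\frac{2L_\ell}{\theta^2}\Big\rceil,\qquad k_\ell=\frac{b_\ell}{\epsilon_\ell^2}.\tag{5}$$

**Auxiliary Averages.** Each transition $(x_t,r_t,s_t')$ yields the temporal action difference

$$\delta_t=r_t+\gamma V[\bar Q](s_t')-\bar Q(x_t).\tag{6}$$

KQ-Learning keeps one scalar average of such differences, whereas we keep one for each $z\in D$. The point $z$ either *skips* a transition or *takes* it with a weight $w_t$, until it has taken $k$ of them. Either of two rules may be used.

*Cell rule.* The point $z$ takes the transition, with $w_t=1$, exactly when $Z(x_t)=z$.

*Herding rule.* The point $z$ keeps a function $h\in\mathcal H_D$, initially zero.

- If $|h(z)|\le(\epsilon/20)\|h\|_{\mathcal H}$, it takes the transition with $w_t=0$.
- Otherwise, if $|h(x_t)|\ge\beta|h(z)|$, it takes the transition with $w_t=h(z)/h(x_t)$.
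- Otherwise it skips.

After each take, $h\leftarrow h+\kappa_z-w_t\Pi\kappa_{x_t}$.

Under both rules $|w_t|\le1/\beta$. We set $w_t=0$ for transitions that $z$ does not take in this stage. The point stores $y_z=\sum_tw_t\delta_t$, the number $n_z$ of nonzero weights, and a buffer of $b$ slots. When the $n$-th nonzero weight occurs, each slot is independently overwritten by $(w_t,s_t')$ with probability $1/n$. At the end of the stage we denote the slots by $(\hat w_j,\hat s_j)$ and put $\varphi_z=n_z/k$.

**Correction and Subspace Projection.** For $c\in\mathbb R^D$ define

$$F(c)(z)=\frac{y_z}k+\frac{\gamma\varphi_z}b\sum_{j=1}^b\hat w_j\big(V[\bar Q+c\circ Z]-V[\bar Q]\big)(\hat s_j),\tag{7}$$

where the second term is zero if $n_z=0$. The map $F$ contracts $\|\cdot\|_D$ by the factor $\gamma/\beta<1$. Let $c^\circ$ be its fixed point, and compute any $c$ with $\|c-c^\circ\|_D\le\epsilon$. The new iterate is

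$$Q_\ell=\operatorname*{argmin}_{Q\in\mathcal H_D}\ \|Q-\bar Q-c\|_D+\lambda_\ell\|Q\|_{\mathcal H},\tag{8}$$

with ties resolved by least norm. The regularizers satisfy

$$\lambda_0=1,\qquad\lambda_\ell/\epsilon_\ell\text{ is nondecreasing},\qquad\lambda_\ell\to0.\tag{9}$$

**Algorithm 1: Residual-Corrected KQ-Learning.** Set $Q_0=0$. For $\ell=1,2,\dots$:

1. Set $\bar Q=Q_{\ell-1}$ and initialize the sums, counters and buffers of the new dictionary.
2. Read a transition and compute (6). Apply the weighting rule at every point that has taken fewer than $k_\ell$ transitions.
3. Repeat Step 2 until every point has taken $k_\ell$ transitions.
4. Iterate (7) to obtain $c$.
5. Solve (8) and output $Q_\ell$.

We write $Q^{(t)}$ for the latest output after $t$ samples.

## IV. Convergence Analysis

Let $\mathcal F_t$ be generated by the first $t$ transitions and the iterates output up to time $t$.

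**Assumption 1.** The sets $\mathcal S$ and $\mathcal A$ are compact, $\kappa$ is continuous with $\max_x\kappa(x,x)=1$, rewards satisfy $|r|\le r_{\max}$, and (1) has a continuous solution $Q^*$.

**Assumption 2.** Given $\mathcal F_{t-1}$ and $x_t$, the pair $(r_t,s_t')$ has law $P(\cdot\mid x_t)$. The stream depends on the random choices made by the buffers only through iterates that have already been output.

**Assumption 3.** Almost surely, every nonempty open subset of $\mathcal X$ contains $x_t$ for infinitely many $t$.

**Assumption 4.** There are an integer $\tau\ge1$ and a Borel measure $\mu$ such that, for all $t$, the conditional law of $x_{t+\tau}$ given $\mathcal F_t$ is almost surely at least $\mu$.

Assumption 1 gives $\|g\|_\infty\le\|g\|_{\mathcal H}$. It permits deterministic and discontinuous dynamics. We put $\sigma=1+r_{\max}+\|Q^*\|_\infty$.

Assumption 2 covers independent samples, single trajectories, and behavior policies that depend on the current iterate. Assumption 3 is the continuous form of the visiting condition in [2].

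Assumption 4 is needed only for rates. It holds with $\tau=1$ for the independent sampling of [1], and also for behavior chains with a Doeblin minorization. The algorithm uses none of $\mu$, $\tau$, $\sigma$ or $\|Q^*\|_{\mathcal H}$.

**Theorem 1.** *Let Assumptions 1–3 and (9) hold, and use either weighting rule. With probability 1, every stage ends and*

$$\limsup_{t\to\infty}\|Q^{(t)}-Q^*\|_\infty\le12\,\Gamma\inf_{f\in\mathcal H}\|f-Q^*\|_\infty.$$

*Thus $Q^{(t)}\to Q^*$ uniformly with probability 1 if and only if $Q^*$ lies in the uniform closure of $\mathcal H$. If $Q^*\in\mathcal H$ and $\lambda_\ell/\epsilon_\ell\to\infty$, then also $\|Q^{(t)}-Q^*\|_{\mathcal H}\to0$ with probability 1.*

The proof is in Appendix B.

For a universal kernel, the closure condition always holds. Relative to [1, Theorem 1], the limit is now the exact solution of (1), and the independence and unbiased-gradient assumptions are gone.

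The speed of convergence depends on how much sampling mass lies near the peak of an RKHS function. For $\rho,\epsilon\in(0,1)$, define the *peak mass*

$$p(\rho,\epsilon)=\inf\big\{\mu(|g|>\rho\|g\|_\infty):\ g\in\mathcal H,\ \|g\|_\infty>\epsilon\|g\|_{\mathcal H}\big\}.$$

Let $p_\ell=p(\beta,\epsilon_\ell/20)$ for the herding rule, and $p_\ell=\min_z\mu(Z^{-1}(z))$ for the cell rule.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and take $\lambda_\ell=\epsilon_\ell$. With probability at least $1-\alpha$, the following holds for every $\ell$ with $p_1,\dots,p_\ell>0$. Stage $\ell$ uses at most $5\tau k_\ell/p_\ell=O(\tau\Gamma^2L_\ell/(\epsilon_\ell^2p_\ell))$ samples, and*

$$\|Q_\ell-Q^*\|_\infty\le\inf_{f\in\mathcal H}\big\{6\epsilon_\ell(\|f\|_{\mathcal H}+\sigma)+13\,\Gamma\|f-Q^*\|_\infty\big\}.$$

The proof is in Appendix C.

We now specialize to the two kernel families. With $\bar\nu=\min\{\nu,1\}$, set

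$$M(\epsilon)=\begin{cases}\big(\Gamma\log^2(e/\epsilon)\big)^d&\text{Gaussian},\\ \Gamma^{d/\bar\nu}\epsilon^{-d/\nu}&\text{Sobolev},\ \nu\ne1.\end{cases}\tag{10}$$

Let $\mathcal M$ be the class of MDPs with discount $\gamma$, rewards $|r|\le1$, and $\|Q^*\|_{\mathcal H}\le1$.

**Theorem 3.** *Let $\mathcal X=[0,1]^d$, let the kernel be as in (10), and let $Q^*\in\mathcal H$. Suppose Assumptions 1, 2 and 4 hold with $\mu$ a positive multiple of Lebesgue measure. Then (4) is satisfied by uniform grids with $M_\ell\asymp M(\epsilon_\ell)$. With these grids, the cell rule and $\lambda_\ell=\epsilon_\ell$, the following hold.*

*(i) With probability at least $1-\alpha$, for all $\ell$, error at most $6\epsilon_\ell(\|Q^*\|_{\mathcal H}+\sigma)$ is reached after $O(\Gamma^2\epsilon_\ell^{-2}M_\ell L_\ell)$ samples. Between samples the method stores $O(\Gamma^2M_\ell L_\ell)$ numbers. The constants depend only on $\kappa,d,\tau,\mu$.*

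*(ii) For a fixed MDP, with probability 1 as $t\to\infty$:*

| Kernel | Uniform error of $Q^{(t)}$ | Model order |
|---|---|---|
| Gaussian | $O\big(t^{-1/2}(\log t)^d\sqrt{\log\log t}\big)$ | $O(\log^{2d}t)$ |
| Sobolev | $O\big((\log t/t)^{\nu/(2\nu+d)}\big)$ | $O(t^{d/(2\nu+d)})$ |

*(iii) In the Sobolev case, fix $\gamma$ and $\alpha$. On $\mathcal M$, a finite-precision implementation reaches error $\epsilon$ with probability at least $1-\alpha$ from $O(\epsilon^{-2-d/\nu}\log(1/\epsilon))$ samples. It carries $O(\epsilon^{-d/\nu}\log^2(1/\epsilon))$ bits between samples.*

The proof is in Appendix D.

For the Gaussian kernel, which is the one used in [1], exact convergence at a nearly parametric rate is therefore compatible with polylogarithmic memory.

## V. Sample and Memory Lower Bounds

In this section the $x_t$ are independent with law $\mu$. A learner is *$\epsilon$-accurate* if, on every MDP in $\mathcal M$, its output has uniform error at most $\epsilon$ with probability at least $3/4$.

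A *$B$-bit learner*, $B\ge1$, reads each sample once and carries one of $2^B$ states between samples. Its updates may be randomized, depend on time, and use unlimited computation. Its output is computed from the final state.

We call a kernel *mirrored* if, for every $x\in\mathcal X$ and each sign, some state $s$ has $\kappa_{(s,a)}=\pm\kappa_x$ for all $a$. Any instance can be made mirrored by adjoining unsampled states with these features. Doing so changes neither of the norms on $\mathcal H$ nor the peak mass.

**Theorem 4.** *Suppose an $\epsilon$-accurate learner uses $n$ samples.*

*(i) For every mirrored kernel as in Assumption 1, every $\mu$, and $\epsilon\le1/6$,*

$$n\ge\frac{\Gamma^2}{18\,\epsilon^2\,p(\gamma,3\epsilon)}.$$

*In the remaining parts, $\mu$ is uniform on $[0,1]^d$ and $\epsilon\le\epsilon_*$. The constants $c,\epsilon_*>0$ depend only on $\kappa$ and $d$.*

*(ii) For the Gaussian kernel, $n\ge c\,\Gamma^{2+d}\epsilon^{-2}$. For a Sobolev kernel,*

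$$n\ge c\,\epsilon^{-2-d/\nu}\max\{\Gamma^{2+d/\bar\nu},\ \log(1/\epsilon)\}.$$

*(iii) For a Sobolev kernel and a $B$-bit learner, $B\,n\log^2n\ge c\,\epsilon^{-2-2d/\nu}$.*

The proof is in Appendix E.

Part (ii) matches Theorem 3(i) up to logarithms, in both $\epsilon$ and $\Gamma$. For Sobolev kernels at fixed discount, it matches up to a constant. Part (iii) shows that any learner with nearly optimal sample size needs $\tilde\Omega(\epsilon^{-d/\nu})$ bits, which Theorem 3(iii) attains up to logarithms.

For a general kernel, take $\alpha=1/4$ and the first $\ell$ with $24\epsilon_\ell\le\epsilon$. Summing the stage lengths in Theorem 2 shows that the herding rule is $\epsilon$-accurate after

$$O\!\left(\frac{\Gamma^2L_\ell}{\epsilon^2\,p(\beta,\epsilon/960)}\right)$$

samples. This is the bound in (i), up to the factor $L_\ell$, a constant rescaling of $\epsilon$, and a doubling of the horizon.

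## VI. Practical Considerations

**Cost of the Updates.** Computing (6) takes $O(M_{\ell-1}|\mathcal A_\ell|)$ kernel evaluations. The cell rule then updates a single dictionary point. The herding rule needs $O(M_\ell^2)$ further numbers in memory and $O(M_\ell^2)$ further operations per sample to maintain the functions $h$. In return it adapts to the peak mass of an unknown $\mu$. Each stage ends with a finite-dimensional contraction and a second-order cone program.

**Maximizing over Actions.** The finite set $\mathcal A_\ell$ replaces a non-convex search over actions, and its error is included in the theorems. On a cube it is a grid that can be enumerated without being stored.

**Limitations.** The dictionaries are prescribed rather than selected from the data. The constants are conservative, and we report no experiments. The powers of $\Gamma$ grow with the dimension. Theorem 4(ii) shows that this is unavoidable for the sample size when only $Q^*$ is assumed regular.

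## VII. Conclusion

We strengthened the stationary-point guarantee of [1] to almost sure uniform convergence to $Q^*$, using a one-pass method whose iterates remain finite kernel expansions. The method relies on the regularity of the current error and needs none from the Bellman operator. Its sample complexity is nearly optimal for Gaussian kernels and for Sobolev kernels with $\nu\ne1$. For the latter, so is its memory at fixed discount. The optimal dependence of the memory on the discount, and the exact logarithmic factors for the Gaussian kernel, are not determined here.

## VIII. Appendices

### Appendix A: Proof of Auxiliary Results

We first show that the weights approximately reproduce point evaluation.

**Proposition 1.** *When a stage ends, under either rule, every $z\in D$ and $g\in\mathcal H$ satisfy*

$$\Big|\frac1k\sum_tw_tg(x_t)-g(z)\Big|\le\Big(\frac{1-\varphi_z}{20}+\frac{2\theta}\beta\Big)N_\epsilon(g).$$

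*Proof.* For the cell rule, $\varphi_z=1$ and the claim follows from (4).

For the herding rule, each increment of $h$ has norm at most $2/\beta$. If $w_t\ne0$, the increment is orthogonal to $h$, because $h\in\mathcal H_D$ and $h(z)-w_th(x_t)=0$. Hence $\|h\|_{\mathcal H}^2$ grows by at most $(2/\beta)^2$. For a take with $w_t=0$,

$$\|h+\kappa_z\|_{\mathcal H}^2\le(\|h\|_{\mathcal H}+\epsilon/20)^2+(2/\beta)^2.$$

For $A,C\ge0$ we have $(A+C\sqrt i)^2+C^2\le(A+C\sqrt{i+1})^2$. Induction over the $k$ takes therefore gives

$$\|h\|_{\mathcal H}\le(k-n_z)\frac\epsilon{20}+\frac{2\sqrt k}\beta\le k\epsilon\Big(\frac{1-\varphi_z}{20}+\frac\theta\beta\Big).$$

The last step uses $k\ge4/(\theta\epsilon)^2$, which follows from (5) and $L\ge2$.

By construction, $\langle g,h\rangle_{\mathcal H}=kg(z)-\sum_tw_t(\Pi g)(x_t)$. The function $g-\Pi g$ vanishes on $D$, so (4) and $\theta<1$ imply $\|g-\Pi g\|_\infty\le\theta\epsilon\|g\|_{\mathcal H}$. The claim follows from Cauchy–Schwarz and $\sum_t|w_t|\le k/\beta$. ∎

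Define $\xi_t=r_t+\gamma V^*(s_t')-Q^*(x_t)$ and $U=V^*-V[\bar Q]$. Call a completed stage *regular* if every $z\in D$ satisfies

$$\Big|\frac1k\sum_tw_t\xi_t\Big|\le\frac{\theta\epsilon\sigma}\beta,\qquad\Big|\frac{\varphi_z}b\sum_j\hat w_jU(\hat s_j)-\frac1k\sum_tw_tU(s_t')\Big|\le\frac{\theta\|U\|_\infty}\beta.\tag{11}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(i) The probability that stage $\ell$ ends and is not regular is at most $4M_\ell e^{-L_\ell}$.*

*(ii) If Assumption 4 holds and $p_\ell>0$, the probability that stage $\ell$ starts and uses more than $5\tau k_\ell/p_\ell$ samples is at most $M_\ell e^{-L_\ell}$.*

*The two bounds sum to at most $\alpha/(2\ell^2)$.*

*Proof.* (i) Fix $z$. The weight $w_t$ is determined by $\mathcal F_{t-1}$ and $x_t$. Given these, $\xi_t$ has mean zero by (1) and lies in an interval of length $2\sigma$. By Hoeffding's lemma, for each real $v$ the process

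$$\exp\Big(v\sum_{i\le t}w_i\xi_i-\frac{v^2\sigma^2}2\sum_{i\le t}w_i^2\Big)$$

is a supermartingale. Also $\sum_iw_i^2\le k/\beta^2$. Ville's maximal inequality with $v=\pm\theta\epsilon\beta/\sigma$ shows that the first bound in (11) fails with probability at most $2e^{-k\theta^2\epsilon^2/2}\le2e^{-L}$.

For the second bound, condition on the earlier iterates and on all transitions up to the end of the stage. This fixes $U$ and the weights. By Assumption 2, it leaves the law of this stage's buffer choices unchanged. If $n_z=0$, there is nothing to prove.

Otherwise a slot holds the $i$-th transition of nonzero weight with probability $i^{-1}\prod_{m=i+1}^{n_z}(1-1/m)=1/n_z$, independently of the other slots. The variables $\varphi_z\hat w_jU(\hat s_j)$ are thus independent, are bounded by $\|U\|_\infty/\beta$, and have mean $k^{-1}\sum_tw_tU(s_t')$. Hoeffding's inequality bounds the failure probability by $2e^{-b\theta^2/2}\le2e^{-L}$. A union bound over $z$ proves (i).

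(ii) Fix $z$ and divide the time after the start of the stage into blocks of $\tau$ samples. The set of pairs that $z$ would take changes only after a take. Under the cell rule, this set has $\mu$-mass at least $p_\ell$. Under the herding rule, either it is all of $\mathcal X$, or $\|h\|_\infty>(\epsilon/20)\|h\|_{\mathcal H}$ and it contains $\{|h|>\beta\|h\|_\infty\}$.

Let $I_j$ indicate that $z$ has finished before block $j$ or takes a transition during it. By Assumption 4, $I_j=1$ has conditional probability at least $p_\ell$ given the past. For $N=\lceil4k/p_\ell\rceil\le5k/p_\ell$,

$$\mathbb P\Big(\sum_{j\le N}I_j<k\Big)\le e^k\big(1-p_\ell(1-e^{-1})\big)^N\le e^{-k}\le e^{-L}.$$

Outside this event, $z$ finishes within $N$ blocks. A union bound proves (ii). ∎

The next lemma is the deterministic core of the analysis. Fix any $f\in\mathcal H$ and put

$$R=\|f\|_{\mathcal H},\qquad\zeta=\|f-Q^*\|_\infty,\qquad E_\ell=N_{\epsilon_\ell}(Q_\ell-f),\qquad u_\ell=\|\bar Q+c-f\|_D.$$

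**Lemma 2.** *If stage $\ell$ is regular and (9) holds, then*

$$u_\ell\le\tfrac1{10}E_{\ell-1}+\epsilon_\ell(1.02\,\sigma+0.02\,R)+4.02\,\Gamma\zeta,\tag{12}$$

$$\|Q_\ell\|_{\mathcal H}\le R+u_\ell/\lambda_\ell,\tag{13}$$

$$(1-\theta)E_\ell\le2u_\ell+\lambda_\ell(R-\|Q_\ell\|_{\mathcal H})+\epsilon_\ell(R+\|Q_\ell\|_{\mathcal H}),\tag{14}$$

$$E_\ell\le\tfrac14E_{\ell-1}+3\lambda_\ell(R+\sigma)+9\,\Gamma\zeta.\tag{15}$$

*Proof.* Let $g=f-\bar Q$, $E=N_\epsilon(g)\le E_{\ell-1}$, $u^\circ=\|c^\circ-g\|_D$ and $\Delta=\theta\epsilon R+\zeta$. The choice of $\mathcal A_\ell$ gives $\|V[f]-V^*\|_\infty\le\Delta$. By (4), $\|c^\circ\circ Z-g\|_\infty\le u^\circ+\theta E$. Therefore

$$\|U\|_\infty\le E+\Delta,\qquad\|V[\bar Q+c^\circ\circ Z]-V^*\|_\infty\le u^\circ+\theta E+\Delta.\tag{16}$$

Substitute $\delta_t=g(x_t)+(Q^*-f)(x_t)+\xi_t-\gamma U(s_t')$ into $c^\circ=F(c^\circ)$. This gives

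$$\begin{aligned}c^\circ(z)-g(z)={}&\Big[\frac1k\sum_tw_tg(x_t)-g(z)\Big]+\frac1k\sum_tw_t(Q^*-f)(x_t)+\frac1k\sum_tw_t\xi_t\\&+\gamma\Big[\frac{\varphi_z}b\sum_j\hat w_jU(\hat s_j)-\frac1k\sum_tw_tU(s_t')\Big]\\&+\frac{\gamma\varphi_z}b\sum_j\hat w_j\big(V[\bar Q+c^\circ\circ Z]-V^*\big)(\hat s_j).\end{aligned}$$

Bound the first term by Proposition 1 and the second by $\zeta/\beta$. Bound the other three by (11) and (16). We obtain

$$|c^\circ(z)-g(z)|\le(1-\varphi_z)\frac E{20}+\varphi_z\frac\gamma\beta u^\circ+\frac W\beta,$$

where

$$W=4\theta E+\theta\epsilon\big(\sigma+(1+\theta)R\big)+(2+\theta)\zeta.$$

Hence $u^\circ\le\max\{E/20,\ \gamma u^\circ/\beta\}+W/\beta$. Whichever term attains the maximum,

$$u^\circ\le\frac E{20}+\frac W{\beta-\gamma}.$$

Now $\beta-\gamma=80\theta=1/(2\Gamma)$ and $\theta\le1/160$. Together with $u_\ell\le u^\circ+\epsilon$ and $\sigma\ge1$, this gives (12).

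The function $\Pi f$ agrees with $f$ on $D$ and has norm at most $R$. Using it as a competitor in (8),

$$\|Q_\ell-\bar Q-c\|_D+\lambda_\ell\|Q_\ell\|_{\mathcal H}\le u_\ell+\lambda_\ell R.$$

This proves (13). It also gives $\|Q_\ell-f\|_D\le2u_\ell+\lambda_\ell(R-\|Q_\ell\|_{\mathcal H})$. By (4),

$$E_\ell\le\|Q_\ell-f\|_D+\theta E_\ell+\epsilon_\ell\|Q_\ell-f\|_{\mathcal H},$$

and (14) follows. Since $\epsilon_\ell\le\lambda_\ell$, (14) implies $E_\ell\le2.02(u_\ell+\lambda_\ell R)$. Inserting (12) yields (15). ∎

Condition (9) gives $\lambda_{\ell-1}\le2\lambda_\ell$. If stages $j+1,\dots,\ell$ are regular, induction on (15) therefore shows that

$$E_\ell\le6\lambda_\ell(R+\sigma)+12\,\Gamma\zeta+4^{j-\ell}E_j.\tag{17}$$

For $j=0$ the last term may be dropped, because $E_0=R\le6\lambda_0(R+\sigma)$. Regularity does not depend on $f$, so (17) holds for all $f\in\mathcal H$ at once.

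The last auxiliary result determines the model order. From here on, $C$ denotes constants that depend only on $\kappa$ and $d$.

**Proposition 2.** *Let $x,y\in[0,1]^d$, $\epsilon\in(0,1]$ and $N_\epsilon(g)\le1$. For the Gaussian kernel, $|g(x)-g(y)|\le C\log^2(e/\epsilon)\|x-y\|$. For a Sobolev kernel with $\nu\ne1$, $|g(x)-g(y)|\le C(\epsilon^{-1/\nu}\|x-y\|)^{\bar\nu}$.*

*Proof.* Markov's inequality states that a polynomial $q$ of degree at most $m$, on an interval of length $\rho$, satisfies $\|q'\|_\infty\le2m^2\|q\|_\infty/\rho$. For a smooth function $\phi$ on that interval and $m\ge2$, it implies

$$\|\phi\|_\infty\le A,\quad\rho^m\|\phi^{(m)}\|_\infty\le(m-1)!\,A\quad\Longrightarrow\quad\|\phi'\|_\infty\le5m^2A/\rho.\tag{18}$$

Indeed, the Taylor polynomial $q$ of degree $m-1$ satisfies $\|q\|_\infty\le2A$ and $\|\phi'-q'\|_\infty\le A/\rho$.

For the Gaussian kernel, differentiating the reproducing identity gives

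$$|\partial_i^mg|\le\omega^m\sqrt{(2m-1)!!}\,\|g\|_{\mathcal H}\le(\sqrt2\,\omega)^m\sqrt{m!}\,/\epsilon.$$

This is at most $(m-1)!$ for $m=\lceil C\log(e/\epsilon)\rceil$. Apply (18) on coordinate lines with $A=\rho=1$.

For $\nu<1$, the claim is the Sobolev embedding $W^{\nu+d/2,2}\subset C^{0,\nu}$.

For $\nu>1$, extend $g$ to a function $G$ on $\mathbb R^d$ with Sobolev norm at most $C/\epsilon$. Put $\Omega=\epsilon^{-1/\nu}\ge1$. By Cauchy–Schwarz, the Fourier transform satisfies

$$\int_{|v|>\Omega}|v|^j|\hat G(v)|\,dv\le C\Omega^j\quad(j=0,1),\qquad\int_{|v|\le\Omega}|v|^m|\hat G(v)|\,dv\le C\Omega^m\quad(m=\lfloor\nu\rfloor+1).$$

The high-frequency part of $G$ is thus bounded by $C$ and has gradient at most $C\Omega$. The low-frequency part is then bounded by $C$ on the cube, and its $m$-th derivatives are at most $C\Omega^m$. Apply (18) to it on coordinate segments of length $1/\Omega$ inside the cube. This gives $\|\nabla g\|_\infty\le C\Omega$. ∎

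### Appendix B: Proof of Theorem 1

While a point $z$ is unfinished, the set of pairs it would take stays fixed until its next take. This set contains a nonempty open set. For the cell rule, that is a requirement on the cells. For the herding rule, the set is either $\mathcal X$ or contains the neighborhood $\{|h|>\beta|h(z)|\}$ of $z$. By Assumption 3, every stage ends almost surely.

By Lemma 1(i) and the Borel–Cantelli lemma, all stages after some random index $j$ are regular. Then (17) gives, for every $f\in\mathcal H$,

$$\limsup_\ell\|Q_\ell-f\|_\infty\le12\,\Gamma\zeta.$$

To obtain the stated constant, note that the proof of (15) gives the coefficients $0.202$ and $8.13$ in place of $1/4$ and $9$. Hence $\limsup_\ell E_\ell\le(8.13/0.798)\Gamma\zeta\le11\,\Gamma\zeta$, and $\limsup_\ell\|Q_\ell-Q^*\|_\infty\le12\,\Gamma\zeta$. Taking the infimum over $f$ proves the first claim. The closure condition is necessary because every iterate belongs to $\mathcal H$.

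Now let $f=Q^*\in\mathcal H$ and $\epsilon_\ell=o(\lambda_\ell)$. By (17) and (12), both $E_\ell$ and $u_\ell$ are $O(\lambda_\ell)$. By (13), the iterates are bounded in $\mathcal H$. They converge pointwise to $Q^*$, so they converge weakly, and $\liminf\|Q_\ell\|_{\mathcal H}\ge R$.

The last two terms of (14) are therefore at most $o(\lambda_\ell)$. Combining this with (12) gives

$$\frac{E_\ell}{\lambda_\ell}\le\frac12\,\frac{E_{\ell-1}}{\lambda_{\ell-1}}+o(1).$$

Thus $E_\ell=o(\lambda_\ell)$, and (12) gives $u_\ell=o(\lambda_\ell)$. By (13), $\limsup\|Q_\ell\|_{\mathcal H}\le R$. Weak convergence together with convergence of the norms implies convergence in $\mathcal H$. ∎

### Appendix C: Proof of Theorem 2

The exceptional events in Lemma 1 have total probability at most $\sum_\ell\alpha/(2\ell^2)\le\alpha$. Outside them, each stage under consideration ends within the stated time and is regular. Apply (17) with $j=0$, without its last term. Then add $\zeta\le\Gamma\zeta$ and take the infimum over $f$. ∎

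### Appendix D: Proof of Theorem 3

Partition the cube into congruent subcubes, and let $Z$ map each one to its center. By Proposition 2, (4) holds with $M_\ell\asymp M(\epsilon_\ell)$ subcubes. Each has mass $p_\ell=\mu(\mathcal X)/M_\ell$.

(i) Apply Theorem 2 with $f=Q^*$. The bounds on the stage lengths grow at least geometrically, so their sum is $O(M_\ell k_\ell)$. The stored data are the coefficients of $\bar Q$ and $O(b_\ell)$ numbers per cell.

(ii) Assumption 3 holds by Assumption 4 and the conditional Borel–Cantelli lemma, applied to a countable base of open sets. Let $T_\ell$ be the time at which stage $\ell$ ends. By Lemma 1 and (17), almost surely

$$\|Q_\ell-Q^*\|_\infty=O(2^{-\ell}),\qquad T_\ell=O(4^\ell M_\ell L_\ell).$$

Each sample is taken by at most one cell, so also $T_\ell\ge4^\ell M_\ell$.

For the Gaussian kernel, $M_\ell\asymp\ell^{2d}$ and $L_\ell=O(\log\ell)$. For a Sobolev kernel, $M_\ell\asymp2^{\ell d/\nu}$ and $L_\ell=O(\ell)$. Let $T_\ell\le t<T_{\ell+1}$. The lower bound on $T_\ell$ gives $\ell=O(\log t)$ and the stated model orders. The upper bound on $T_{\ell+1}$ then gives the stated rates.

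(iii) Stop at the first stage with $24\epsilon_\ell\le\epsilon$. If the previous stages are regular, (17) gives $\|\bar Q\|_{\mathcal H}\le25$.

Round each $\delta_t$ with error at most $(1-\gamma)\epsilon_\ell/8$. Round each buffered state within its own state cell, so that $\bar Q(s,a)$ changes by at most $(1-\gamma)\epsilon_\ell/16$ for all $a$. By Proposition 2, a mesh polynomial in $\epsilon_\ell$ suffices. Cells are products of state cells and action cells, so this rounding leaves $c\circ Z$ unchanged.

The map $F$ therefore changes by at most $(1-\gamma)\epsilon_\ell/4$, uniformly in $c$. Under the cell rule it is a $\gamma$-contraction, so its fixed point moves by at most $\epsilon_\ell/4$. The rest of the tolerance $\epsilon_\ell$ covers finitely many iterations of $F$ and the rounding of the vector $(\bar Q+c)|_D$. That rounded vector determines $Q_\ell$ through (8), and it is stored in place of $Q_\ell$.

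Every stored number now needs $O(\log(1/\epsilon))$ bits, and there are $O(M_\ell b_\ell)=O(\epsilon^{-d/\nu}\log(1/\epsilon))$ of them. Overflow can occur only on the exceptional events of Lemma 1, where the output may be arbitrary. The sample bound follows from (i). ∎

### Appendix E: Proof of Theorem 4

**A Two-Point Bound.** Let $\|g\|_{\mathcal H}\le1$ and $\|g\|_\infty=3\epsilon\le1/2$, and write $V_g(s)=\max_ag(s,a)$. Suppose there are states $s_+$ and $s_-$ with $V_g(s_+)=3\epsilon$, and with one of the following:

- $V_g(s_-)=-3\epsilon$;
- $g\ge0$ and $V_g(s_-)=0$.

Let $\tilde g$ be $g$ clipped to $[-3\gamma\epsilon,3\gamma\epsilon]$. In both cases $\tilde g(x)$ lies between $\gamma V_g(s_-)$ and $\gamma V_g(s_+)$. There is therefore a transition law on $\{s_-,s_+\}$ with $\gamma\,\mathbb E[V_g(s')\mid x]=\tilde g(x)$.

Consider two MDPs with this transition law and with rewards $\pm1$, independent of $s'$ given $x$. The mean reward is $0$ in the first and $g-\tilde g$ in the second. Their optimal action-value functions are $0$ and $g$, so both belong to $\mathcal M$.

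A random sign with mean $m$ has Kullback–Leibler divergence at most $m^2$ from a fair sign. The divergence between the two laws of the data is thus at most $9n(1-\gamma)^2\epsilon^2\mu(|g|>\gamma\|g\|_\infty)$. An $\epsilon$-accurate learner forces their total variation distance to be at least $1/2$. Pinsker's inequality gives

$$n\ge\frac{\Gamma^2}{18\,\epsilon^2\,\mu(|g|>\gamma\|g\|_\infty)}.\tag{19}$$

**Part (i).** Rescale any $g$ in the definition of $p(\gamma,3\epsilon)$ so that $\|g\|_\infty=3\epsilon$. Then $\|g\|_{\mathcal H}\le1$, and the mirror property supplies $s_\pm$. Optimizing (19) over $g$ proves the claim.

**Part (ii), Gaussian Kernel.** Let $\phi(v)=v^je^{-\omega^2v^2/2}$ with an integer $j\ge1+\omega^2$. Expanding $e^{\omega^2\langle x,y\rangle}$ in a power series shows that $\prod_i\phi(x_i)\in\mathcal H$. For small $\epsilon$, its multiple $g$ with $\|g\|_\infty=3\epsilon$ has $\|g\|_{\mathcal H}\le1$.

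This function is nonnegative, and $V_g(0)=0$. The ratio $\phi(v)/v$ is nondecreasing on $(0,1]$, so $\phi(v)\le v\phi(1)$. Hence $\{g>3\gamma\epsilon\}\subset(\gamma,1]^d$, and (19) gives the claim.

**Part (ii), Sobolev Kernels.** Fix a smooth $\chi$ supported in $(-1,1)^d$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $\psi(x)=\chi(x)e^{-\sum_ix_i}$. For $\rho\le1$, the functions $\psi(\cdot/\rho)$ and $\chi(\cdot/\rho)$ and their translates have norm at most $C\rho^{-\nu}$.

Take $\rho=(6C\epsilon)^{1/\nu}\le1$ and $\rho'=(1-\gamma)^{1/\nu}\rho$, and set

$$g(x)=3\epsilon\big[\gamma\,\psi(x/\rho)+(1-\gamma)\,\psi(x/\rho')\big].$$

Then $\|g\|_{\mathcal H}\le1$, $g(0)=3\epsilon$, and $V_g(1,\dots,1)=0$. On the cube, $0\le g(x)\le3\epsilon\,e^{-\sum_ix_i/\rho}$. If $g(x)>3\gamma\epsilon$, every coordinate of $x$ is at most

$$\min\{\rho',\ \rho\log(1/\gamma)\}\le2(1-\gamma)^{1/\bar\nu}\rho.$$

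So (19) gives $n\ge c\,\Gamma^{2+d/\bar\nu}\epsilon^{-2-d/\nu}$.

For the logarithmic factor, divide the cube into $K=m^d$ congruent subcubes with centers $z_i$, where $m=\lfloor c\,\epsilon^{-1/\nu}\rfloor$. Let $g_i(x)=3\epsilon\chi(2m(x-z_i))$ for $1\le i\le K$, and let $g_0=0$. For small $c$, each $g_i$ has norm at most 1.

In the $i$-th MDP, every transition leads to the state $0$, and rewards are $\pm1$ with mean $g_i$. Since $V_{g_i}(0)=0$, its optimal action-value function is $g_i$. Write $\mathbb P_i$ for the law of its data. Then $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le9n\epsilon^2/K$.

An accurate learner identifies $i$ with probability at least $3/4$. Fano's inequality gives $9n\epsilon^2/K\ge\frac34\log K-\log2$. For small $\epsilon$ this yields

$$n\ge cK\epsilon^{-2}\log K,\tag{20}$$

which completes part (ii).

**Part (iii).** We use the same $K+1$ MDPs. We may assume $n\le K^2/\epsilon^2$, since otherwise the claim is immediate. Then $\log n=O(\log(1/\epsilon))$.

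*Step 1: independent blocks.* Put $v=c_1/(\epsilon^2\log n)$, with $c_1$ a small absolute constant. For small $\epsilon$ we have $v\ge1$, and $Kv\le n$ by (20). Supply the samples in $N=\lceil2n/(Kv)\rceil\le3n/(Kv)$ blocks, with independent Poisson sizes of mean $Kv$. The learner stops after $n$ samples. By Chebyshev's inequality, it receives fewer with probability at most $2/n$.

Let $W_j$ consist of the learner's state and the number of samples it has read after block $j$. Its entropy is at most $B+\log(n+1)$.

Within a block, let $Y_i$ be the set of samples that fall in subcube $i$. The sets $Y_1,\dots,Y_K$ are independent. Given them, the order of arrival is uniform under every hypothesis. Passing from $\mathbb P_0$ to $\mathbb P_i$ changes only the law of $Y_i$, with likelihood ratio

$$\Lambda_i=\prod_{(x,r)\in Y_i}\big(1+r\,g_i(x)\big).$$

*Step 2: truncation.* For $1\le|q|\le1/\epsilon$, the Poisson product formula and Taylor's theorem give

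$$\mathbb E_0\Lambda_i^q=\exp\Big(Kv\int\Big[\frac{(1+g_i)^q+(1-g_i)^q}2-1\Big]dx\Big)\le\exp(Cvq^2\epsilon^2).$$

Also $\mathbb E_i\Lambda_i^q=\mathbb E_0\Lambda_i^{q+1}$. Apply Markov's moment bound with $q=\pm5\log n$. For small $c_1$, the event $\Lambda_i\notin[1/2,2]$ has probability at most $2n^{-3}$ under both $\mathbb P_0$ and $\mathbb P_i$.

Now condition every $Y_i$, in every block and under every hypothesis, on $\Lambda_i\in[1/2,2]$. This preserves independence. There are $NK\le3n$ such sets, so each law changes by at most $6/n^2$ in total variation. The new likelihood ratios $\Lambda_i'$ lie in $[1/4,4]$. From here on, $\mathbb P_i$ denotes the conditioned law.

By accuracy, the laws of $W_N$ under $\mathbb P_0$ and $\mathbb P_i$ are at total variation distance at least $1/2-4/n-12/n^2\ge1/4$. By Pinsker's inequality, their divergence is at least $1/8$.

*Step 3: information in one block.* Fix a value of $W_{j-1}$. The likelihood ratio of $W_j$ is then $\varrho_i=\mathbb E_0[\Lambda_i'\mid W_j]\ge1/4$. Moreover, $|\varrho_i-1|$ is at most four times the total variation distance, under $\mathbb P_0$, between the law of $Y_i$ given $W_j$ and the law of $Y_i$. Bounding KL by $\chi^2$ and using Pinsker's inequality,

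$$\mathrm{KL}\big(\mathbb P_0^{W_j}\,\|\,\mathbb P_i^{W_j}\big)\le\mathbb E_0\frac{(\varrho_i-1)^2}{\varrho_i}\le4\,\mathbb E_0(\varrho_i-1)^2\le32\,I_0(Y_i;W_j),$$

where $I_0$ is mutual information under $\mathbb P_0$. Since the $Y_i$ are independent,

$$\sum_iI_0(Y_i;W_j)\le I_0(Y_1,\dots,Y_K;W_j)\le B+\log(n+1).$$

Sum over $i$ and apply the chain rule for divergence to the Markov chain $W_1,\dots,W_N$. This gives

$$\frac K8\le32N\big(B+\log(n+1)\big)\le\frac{96\,n\epsilon^2\log n}{c_1K}\big(B+\log(n+1)\big).$$

Since $B\ge1$ and $K\asymp\epsilon^{-d/\nu}$, we conclude that $B\,n\log^2n\ge c\,\epsilon^{-2-2d/\nu}$. ∎
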